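# A Long-Memory Algorithm for Markov Decision Processes with Recurring or Low-Dimensional Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study undiscounted reinforcement learning in a Markov decision process with $S$ states, $A$ actions and diameter at most $D$, whose rewards and transitions change at $l$ unknown times within $T$ steps. If the process moves among $m\le SA$ unknown configurations, we obtain expected regret $\tilde O(\sqrt{DmlT})+\mathrm{poly}(S,A,D,\log T)(\sqrt T+l)$. The leading term does not depend on $S$ or $A$. It matches, up to logarithms, a lower bound that holds even when the configurations and change-points are known. If the configurations are all different but lie in an unknown $d$-dimensional subspace, the leading term is $\tilde O(d\sqrt{DlT})$. We assume no separation between configurations, no minimum time between changes, and no reset action. The algorithm is not computationally efficient.

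## 1 Introduction

A Markov decision process (MDP) is usually assumed to keep its rewards and transition probabilities forever. In the *switching-MDP* problem of Gajane, Ortner and Auer (2018), an adversary may replace both at $l$ unannounced steps. Their algorithm SW-UCRL copes by discarding old observations, and so do its successors. Each change is then paid for by learning all $SA$ state-action pairs again.

Their motivating example suggests that this price is too high. Ads are shown to a heterogeneous audience, and the MDP changes because the audience does. If the same few audiences keep returning, there are few distinct configurations. If every audience is a mixture of a few viewer types, the configurations may all differ, but they span a space of low dimension. The learner knows neither the types nor the times of change. We ask whether the cost of a change is set by the size of the MDP or by the number of ways in which it changes.

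### 1.1 Main contribution

We show that, to leading order, it is set by the latter. Suppose there are $m$ distinct configurations spanning a space of dimension $d$. Our algorithm LM-UCRL has expected regret

$$\tilde O\Big(\sqrt{Dd\,(l+md)\,T}\Big)+\mathrm{poly}(S,A,D,\log T)\,(\sqrt T+l).$$

Together with a lower bound, this gives the minimax regret $\tilde\Theta(\sqrt{DmlT})$ for $m\lesssim SA$ recurring configurations, whenever both $l$ and $T/l$ exceed a fixed polynomial in $S,A,D,\log T$. For comparison, the general bound of Wei and Luo (2021) is $\tilde O(DS\sqrt{AlT})$, and without structure no algorithm can beat $\sqrt{DSAlT}$.

At the rate we aim for, the regret per step is $\epsilon$ when a configuration lasts about $Dm/\epsilon^2$ steps. Learning an $\epsilon$-optimal policy from scratch can take $DSA/\epsilon^2$ steps. The learner must therefore pool many segments, each too short to be learned on its own. It must do so without knowing where they end or which belong together, and while playing almost optimally.

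### 1.2 Related work

Jaksch et al. (2010) and Gajane et al. (2018) proved bounds of order $l^{1/3}T^{2/3}$ for switching-MDPs. Ortner et al. (2019) and Cheung et al. (2020) treat gradual change. Wei and Luo (2021) reach order $\sqrt{lT}$ without knowing $l$, as Auer et al. (2019) had done for bandits. The leading terms of these MDP bounds are all polynomial in $S$ and $A$, and do not improve when configurations recur.

Long-term memory was introduced for expert advice by Bousquet and Warmuth (2002), and studied for bandits by Zheng et al. (2019) and Azizi et al. (2022). Gafni et al. (2026) study data reuse when a noisily observed parameter returns to earlier values. Brunskill and Li (2013) and Nguyen and Mehta (2023) transfer knowledge among finitely many MDPs, assuming known task boundaries and separated models.

For a stationary MDP in a *known* $d$-dimensional family, Wu et al. (2022) obtain the leading term $d\sqrt{DT}$. Unknown subspaces have been studied for sequences of linear bandits with known boundaries. There, Qin et al. (2022) assume diverse tasks, and Duong et al. (2024) remove this assumption at an additive cost of order $T^{2/3}$. Such a term also appears in the piecewise low-rank bandit bound of Khosravi and Huo (2026).

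We borrow the following ideas:

- Running optimistic learners at several scales is from Wei and Luo (2021).
- Following the most optimistic candidate until it fails a reward test appears in Maillard et al. (2013).
- Our plausible sets are online-to-confidence-set conversions (Abbasi-Yadkori et al., 2012), analysed by an eluder argument (Russo and Van Roy, 2013).
- Running Hedge over a net of subspaces with occasional exploration is from Duong et al. (2024).

The main new ingredients are a measure of fit based on the price of visiting each state-action pair, and a low-regret test of fit that tolerates changes during the test.

### 1.3 Outline

Section 2 defines the problem. Section 3 gives the algorithm and its regret bounds, and Section 4 analyses it. Section 5 proves the lower bound, and Section 6 discusses what remains open. The longer proofs are in the appendices.

## 2 Problem setting

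There are $S$ states and $A$ actions. We write $i=(s,a)$ for a state-action pair and $i_t=(s_t,a_t)$. An MDP with mean rewards $\bar r$ and transition probabilities $p$ is identified with the table $M\in\mathbb R^P$, $P=SA(S+2)$, whose rows are

$$M(i)=\big(1-\bar r(i),\ \bar r(i),\ p(\cdot\mid i)\big)\in\mathbb R^{S+2}.$$

An oblivious adversary fixes configurations $M_1,\dots,M_T$. At step $t$ the learner receives a reward $r_t\in[0,1]$ and moves to $s_{t+1}$ according to $M_t$. The observation $o_t=(1-r_t,r_t,e_{s_{t+1}})$, where $e_s$ is the indicator vector of $s$, has a law that depends only on $M_t$ and $i_t$. Its mean is $M_t(i_t)$. An interval *contains a change* if $M_t$ is not constant on it.

The diameter of an MDP is the maximum, over states $s\ne s'$, of the least expected time needed to get from $s$ to $s'$. If the diameter is at most $D$ and the rewards lie in $[0,R]$, the following facts are standard (Puterman, 1994; Bartlett and Tewari, 2009). The optimal average reward $\rho^*$ is the maximum of $\sum_i\mu(i)\bar r(i)$ over invariant distributions $\mu$ on pairs. Moreover, some function $h$ with values in $[0,RD]$ satisfies

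$$\rho^*+h(s)=\max_a\{\bar r(s,a)+p(\cdot\mid s,a)\cdot h\}.\tag{1}$$

By an optimal policy we mean one that attains this maximum.

**Definition 1 (Structured switching-MDPs).** The class $\mathcal M(l,m,d)$ consists of all sequences $M_1,\dots,M_T$ with at most $l$ changes and at most $m$ distinct configurations, all of diameter at most $D$ and contained in a common linear subspace of dimension $d$.

**Definition 2 (Regret).** The regret is $\mathrm{Reg}_T=\sum_{t\le T}(\rho^*(M_t)-r_t)$.

The learner knows only $S,A,T$ and the integer bounds $D,l,m,d$. One may always take $m=l+1$ or $d=\min(m,P)$. Mixtures of $k$ unknown MDPs have $d\le k$. Changes confined to $k$ unknown table entries give $d\le k+1$.

We write $L=\lceil\log_2T\rceil$. The letter $C$ denotes absolute constants, and $C_1,\dots,C_4$ are fixed, sufficiently large integers. "Poly" denotes a quantity bounded by $C(SADL)^C$. "W.h.p." means with conditional probability at least $1-T^{-20}$ given the past. Tail bounds are applied at level $T^{-40}$, which leaves room for all union bounds.

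## 3 Proposed algorithm: LM-UCRL

LM-UCRL has a short-term part, the *auction*, which tracks the current configuration. Its long-term part supplies the auction with forecasts and subspaces.

Put $\eta=1/(2SD)$. For tables with entries at least $-\eta$, define

$$H_i(u,v)^2=\sum_y\Big(\sqrt{u(i,y)+\eta}-\sqrt{v(i,y)+\eta}\Big)^2 .$$

Let $M^u$ be an MDP minimizing $H_i(u,\cdot)$ in every row $i$. A row of an MDP, shifted by $\eta$, has total mass at most $4$. Hence, for MDPs $M,M'$,

$$H_i(M^u,M)\le 2H_i(u,M),\qquad H_i(u,M)^2\le\|u(i)-M(i)\|_2^2/\eta,\tag{2}$$

$$\|M(i)-M'(i)\|_1\le4H_i(M,M'),\qquad H_i(M,M')^2\le4.\tag{3}$$

**The auction.** Its parameters are $d$, an accuracy $\epsilon=2^{-J}$ with $J\ge1$, and an integer $\beta\ge1$. Set

$$N=C_1dL,\qquad K=C_2DN\beta,\qquad \Delta_j=2^{-j},\qquad W_j=\frac{K}{\epsilon\Delta_j}\quad(j=1,\dots,J).$$

For each level $j$, the auction steps are divided into consecutive *windows* of $W_j$ steps. Each window comes with a subspace $U$ of dimension at most $d$. Each auction step comes with a *forecast* $\hat M_t$, an MDP chosen before $o_t$ is seen.

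There is one bidder per level, described in Figure 1. There is also a default bidder, which bids $0$ and acts arbitrarily. At each step the highest bidder acts, with a fixed rule for ties.

A bidder divides each window into *rounds*, and each round into *episodes*. Let $\mathcal T$ be the set of steps it has played in its current round. A *stretch* is a maximal run of consecutive time steps played by one episode, and $Z$ is the number of stretches in $\mathcal T$. Put

$$\mathrm{err}(u)=\sum_{t\in\mathcal T}H_{i_t}(u,\hat M_t)^2 .$$

A table $u\in U\cap[-\eta,2]^P$ is *plausible* if $\mathrm{err}(u)\le4\beta$ and $M^u$ has diameter at most $2D$.

> **Figure 1: The bidder of level $j$, with $\Delta=\Delta_j$.**
>
> **When a level-$j$ window opens,** start a round.
>
> **To start a round,** set $\mathcal T=\emptyset$ and start an episode.
>
> **To start an episode:** withdraw if the round has already had $N$ episodes or no table is plausible. Otherwise choose a plausible $u$ for which $\rho^*(M^u)$ is within $\Delta$ of the supremum, and bid $\rho^*(M^u)-20\Delta$.
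>
> **On winning step $t$,** follow an optimal policy of $M^u$, set $u_t=u$, and add $t$ to $\mathcal T$. Then apply the first of these rules whose condition holds, if any.
>
> 1. If the *deficit* $\sum_{\tau\in\mathcal T}(\rho^*(M^{u_\tau})-r_\tau)$ exceeds $9K/\Delta$, withdraw.
> 2. If the *clock* $\Delta|\mathcal T|+DZ$ is at least $K/\Delta$, start a round.
> 3. If $\mathrm{err}(u)>200\beta$, start an episode.
>
> A bidder that withdraws makes no bid until its next window.

By construction, at all times,

$$\text{deficit}\le10K/\Delta,\qquad\text{clock}\le2K/\Delta.\tag{4}$$

LM-UCRL runs the auction with $\beta=1$ and the following inputs.

**Forecasts.** A member of $\mathcal M(l,m,d)$ is described by an orthonormal basis of its subspace, the coordinates of its configurations, its change-points, and the order in which the configurations occur. Round the basis and the coordinates to multiples of $T^{-8}$. Let $\mathcal C$ contain one member of the class for each rounded description, and let $\mathcal U$ be the set of spans of rounded bases. For $P\le T$,

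$$\ln|\mathcal C|\le C(l+md+dP)L,\qquad\ln|\mathcal U|\le CdPL.\tag{5}$$

Some member of $\mathcal C$ is entrywise within $T^{-4}$ of the true sequence. Some $U^*\in\mathcal U$ is within Euclidean distance $T^{-3}$ of every true configuration.

Define the loss $\lambda_t(M)=-\sum_y(o_t(y)+\eta)\ln(M(i_t,y)+\eta)$. The forecast $\hat M_t$ is the weighted average of $M'_t$ over sequences $M'\in\mathcal C$. The weight of $M'$ is proportional to $\exp(-\frac14\sum_\tau\lambda_\tau(M'_\tau))$, where the sum runs over earlier auction steps.

**Subspaces.** Each level runs Hedge over $\mathcal U$. Just before one of its windows opens, it draws $U$ from its current distribution. Then, with probability $q$, it suspends the auction and runs a *probe*. When several windows open together, the levels do this one after another.

A probe has a fixed length of at most $W_j$ and does not use the drawn subspace. It returns a loss $\ell(U')$ for every $U'\in\mathcal U$. If no probe is run, all losses are zero. Appendix II specifies the probes and the parameters $\Gamma$, $1/q$ and $1/\gamma$, all of which are poly.

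Level $j$ is *coarse* if $\Delta_j\ge\Gamma\epsilon$, and *fine* otherwise. Coarse levels use learning rate $1$. Fine levels use the usual rate for $\lceil T/W_j\rceil$ rounds.

**Theorem 1.** *There is $\Psi\le C(SADL)^C$ such that, if $\Psi\le1/\epsilon\le\sqrt{T/K}$, then on every switching-MDP in $\mathcal M(l,m,d)$ and from every initial state, LM-UCRL satisfies*

$$\mathbb E\,\mathrm{Reg}_T\le CL\,\epsilon T+\frac{CDdL^2\,(l+md+\Psi)}{\epsilon}.$$

Optimizing $\epsilon$ gives the main bound.

**Corollary 1.** *There is $\Psi'\le C(SADL)^C$ such that, for all values of the parameters, some algorithm satisfies on $\mathcal M(l,m,d)$*

$$\mathbb E\,\mathrm{Reg}_T\le CL^{3/2}\sqrt{Dd\,(l+md)\,T}+\Psi'(\sqrt T+l).$$

*In particular, without any recurrence the leading term is $CL^{3/2}d\sqrt{D(l+1)T}$.*

With Theorem 2 of Section 5, this determines the minimax regret under recurrence.

**Corollary 2.** *Let $6\le m\le\lfloor S/2\rfloor(A-2)$ and $D\ge\max(16,2\log_2S)$. There is $\Psi''\le C(SADL)^C$ such that, for $\Psi''\le l\le T/\Psi''$,*

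$$10^{-3}\sqrt{DmlT}\ \le\ \inf_{\text{algorithms}}\ \sup_{\mathcal M(l,m,m)}\mathbb E\,\mathrm{Reg}_T\ \le\ CL^{3/2}\sqrt{DmlT}.$$

Both corollaries are proved in Appendix III.

## 4 Analysis of LM-UCRL

We take $\Psi$ larger than $P$, $1/\eta$ and all parameters of Appendix II, so that these are at most $\sqrt T$. For the analysis, the last configuration persists after step $T$, and a probe under way at step $T$ is completed.

A subspace cannot be learned equally well in all rows, because some pairs are expensive to visit. We therefore require accuracy according to price.

For an MDP $M$ of diameter at most $D$, let $F_i(b)$ be the increase of $\rho^*$ when a bonus $b\ge0$ is added to the reward of pair $i$. As a maximum of nondecreasing affine functions, $F_i$ is convex and nondecreasing. Also $F_i(0)=0$ and $b/(D+1)-1\le F_i(b)\le b$, since $i$ can be visited with frequency at least $1/(D+1)$.

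**Definition 3 (Price and fit).** For $\Delta\in(0,1]$, the *price* $b_i(\Delta)$ is the solution of $F_i(b)=\Delta$. Put $\xi=\eta/(C_3D^2SAK)$. A subspace $U$ *fits $M$ at scale $\Delta$* if some $u\in U$ satisfies

$$\|u(i)-M(i)\|_2^2\le\xi\,\Delta\,b_i(\Delta)\qquad\text{for all }i.$$

The properties of $F_i$ give

$$\Delta\le b_i(\Delta)\le4D,\qquad b_i(\Delta)\le b_i(x\Delta)\le x\,b_i(\Delta)\quad(1\le x\le1/\Delta).\tag{6}$$

Call a level-$j$ window *good* if the following hold, and *bad* otherwise.

- (G1) The same configuration $M$ is active at all its auction steps.
- (G2) Its subspace fits $M$ at scale $\Delta_j$.
- (G3) The sum of $H_{i_t}(M_t,\hat M_t)^2$ over the steps played in it by bidder $j$ is at most $\beta$.

The first two lemmas hold for any $\beta$, any forecasts and any subspaces.

**Lemma 1.** *W.h.p., in every good level-$j$ window, bidder $j$ never withdraws and always bids at least $\rho^*(M)-22\Delta_j$.*

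The proof is in Appendix I. The key point is that a bidder with a small deficit cannot have visited expensive pairs often. So the table that witnesses the fit stays plausible.

**Lemma 2.** *Suppose there are at most $n\le T$ auction steps, and let $\mathrm{Bad}$ be the number of bad windows of all levels. W.h.p., the regret on every initial part of the auction steps is at most*

$$42J\epsilon n+44(K/\epsilon)(1+\mathrm{Bad}).$$

*Proof.* Fix an initial part. Let $g_t$ be the winning bid, $R_j$ the number of rounds of bidder $j$, and $n_j$ the number of steps it plays. Let $Z_{\rm all}$ be the total number of stretches. Put

$$Q=\sum_jR_jK/\Delta_j,\qquad Q_0=\sum_j\lceil n/W_j\rceil K/\Delta_j\le J\epsilon n+2K/\epsilon.$$

Every round except the last of its window ends by rule 2. Therefore $Q\le Q_0+\sum_j\Delta_jn_j+DZ_{\rm all}$.

Immediately before each stretch, some bidder starts an episode or withdraws. This also holds after a probe, since a window then opens. Hence $DZ_{\rm all}\le D(N+1)\sum_jR_j\le Q/2$, and so $Q\le2Q_0+2\sum_j\Delta_jn_j$. By (4),

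$$\sum_t(g_t-r_t)\le10Q-20\sum_j\Delta_jn_j\le20Q_0 .$$

Now fix $t$, and let $j$ be the largest level whose current window is good. Lemma 1 gives $\rho^*(M_t)-g_t\le22\Delta_j$. If $j<J$, this equals $44\Delta_{j+1}$, and the window of level $j+1$ is bad. If no level is good, the difference is at most $1\le44\Delta_1$. Since $\Delta_jW_j=K/\epsilon$,

$$\sum_t(\rho^*(M_t)-g_t)\le22\epsilon n+44(K/\epsilon)\,\mathrm{Bad}.$$

Adding the two displays proves the lemma. ∎

It remains to count the bad windows of LM-UCRL. We use three standard bounds for exponential weights over $E$ experts (Cesa-Bianchi and Lugosi, 2006, Chapters 2 and 3).

- (H1) If $e^{-\lambda_t/4}$ is concave, the weighted average forecast with rate $1/4$ has regret at most $4\ln E$.
- (H2) For losses in $[0,1]$ and rate $1$, the total loss of Hedge is at most twice that of any expert, plus $2\ln E$.
- (H3) For at most $n$ rounds with losses in an interval of length $R$, tuned Hedge has regret at most $R\sqrt{n\ln E}$.

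**Lemma 3.** *The expected number of windows violating (G3) is at most $C(l+md+dP)L$.*

*Proof.* The function $e^{-\lambda_t/4}$ is a product of powers whose exponents sum to at most $1$, so it is concave. Also, $\lambda_t$ is $(4/\eta)$-Lipschitz in the maximum norm. By (H1), summing over auction steps,

$$\sum_t\big(\lambda_t(\hat M_t)-\lambda_t(M_t)\big)\le4\ln|\mathcal C|+1.$$

Since $\ln x\ge2(1-x^{-1/2})$ and all rows have equal mass, the $t$-th term has conditional mean at least $H_{i_t}(M_t,\hat M_t)^2$. The sets of steps in (G3) are disjoint for different windows, and each violation contributes more than $1$. Now apply (5). ∎

For a window at scale $\Delta$, let $c$ be the number of changes during the steps that its probe would occupy. This number is determined before the subspace is drawn and the coin is tossed. Call $U$ *unfit* for the window if $c=0$ and $U$ does not fit, at scale $\Delta$, the configuration of those steps.

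**Lemma 4.** *Conditionally on the past, a probe has the following properties.*

*(a) W.h.p., its regret on every initial part is at most $(1+c)/(q\Delta)$.*

*(b) At a coarse level, the losses lie in $\{0,1\}$. If $c=0$, then w.h.p. $\ell(U^*)=0$ and $\ell(U)=1$ for all unfit $U$.*

*(c) At a fine level, the losses lie in $[-2,C_4L]$, and every $U\in\mathcal U$ satisfies*

$$\mathbb E[\ell(U)-\ell(U^*)]\ge\gamma\,\mathbb 1\{U\text{ unfit}\}-2\gamma c-1/T.$$

The proof is in Appendix II. Part (c) is the crux. A fine window is too short to decide whether $U$ fits, so the signal $\gamma$ is much smaller than the noise. The probe is built so that a change disturbs the expected loss only on the scale of the signal.

**Proof of Theorem 1.** Fix a level $j$. The *span* of a window runs from its coin toss to the next coin toss of that level, and the last span is unbounded. A span contains the window's auction steps and the steps that its probe would occupy. Spans are disjoint. So at most $l$ of them contain a change, and the numbers $c$ sum to at most $l$.

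A window whose span contains no change satisfies (G1). It also satisfies (G2) unless its drawn subspace is unfit. Let $X_j$ be the number of level-$j$ windows with an unfit drawn subspace.

At a coarse level, (H2) and Lemma 4(b) give

$$q\,\mathbb EX_j\le2ql+2\ln|\mathcal U|+1.$$

A fine level has at most $\lceil T/W_j\rceil\le2\Gamma T\epsilon^2/K$ windows. So (H3) and Lemma 4(c) give

$$q\,(\gamma\,\mathbb EX_j-2\gamma l-1)\le CL\sqrt{\Gamma\,(T\epsilon^2/K)\ln|\mathcal U|}.$$

In both cases, using $a\sqrt x\le x+a^2$, we obtain $\mathbb EX_j\le2l+T\epsilon^2/K+\mathrm{poly}$. With Lemma 3 and $J\le L$, and for $\Psi$ large enough,

$$\mathbb E\,\mathrm{Bad}\le CL\,(l+md+\Psi+T\epsilon^2/K).$$

By Lemma 4(a), the expected regret of all probes is at most

$$1+\sum_j\frac{\lceil T/W_j\rceil+l}{\Delta_j}\le1+J\epsilon T+\frac{2(l+1)}\epsilon.$$

Adding the bound of Lemma 2 and using $K=O(DdL)$ completes the proof. The failure events contribute $O(1)$. ∎

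## 5 Lower bound

The construction adapts that of Jaksch et al. (2010).

**Theorem 2.** *Let $6\le m\le\lfloor S/2\rfloor(A-2)$, $D\ge\max(16,2\log_2S)$ and $T\ge Dm(l+1)$. Every algorithm has expected regret at least $10^{-3}\sqrt{Dm(l+1)T}$ on some member of $\mathcal M(l,m,m)$, from a suitable initial state. This holds even if it is told the set of configurations and the times at which they may change.*

*Proof.* Put $\delta=4/D$, $n=\lceil T/(l+1)\rceil$ and $\zeta=\sqrt{\delta m/(144n)}\le\delta$.

Take $k=\lceil S/2\rceil$ *low* states with reward $0$. Give $\lfloor S/2\rfloor$ of them a *high* twin with reward $1$. From a low state $s$, two actions lead to $2s$ and $2s+1$ modulo $k$. Every other action leads to the twin, if there is one, with probability $\delta$, and otherwise stays. A high state returns to its low twin with probability $\delta$, and otherwise stays.

Select $m$ of the pairs that can lead to a twin. In configuration $i$, the probability at pair $i$ is raised to $\delta+\zeta$. The diameter is at most $2/\delta+\log_2S\le D$, and

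$$\rho^*\ge\frac{\delta+\zeta}{2\delta+\zeta}\ge\frac12+\frac\zeta{6\delta}.$$

Let $h$ be $1/(2\delta)$ on high states and $0$ on low ones. The conditional mean of $r_t+h(s_{t+1})-h(s_t)$ is at most $1/2$, plus $\zeta/(2\delta)$ if the raised pair is played. Start in a low state, and let $V$ count the plays of the currently raised pair. Telescoping gives

$$\mathbb E\,\mathrm{Reg}_T\ge\frac{\zeta}{2\delta}\Big(\frac T3-\mathbb EV\Big).$$

Split time into $l+1$ segments of length at most $n$, and draw their configurations independently and uniformly. Fix a segment of length $n'$ and condition on the past. Compare each configuration with the MDP in which no pair is raised. One play of the raised pair has Kullback–Leibler divergence at most $2\zeta^2/\delta$. By the chain rule and the inequalities of Pinsker and Jensen, the segment contributes to $\mathbb EV$ at most

$$\frac{n'}m+n'\sqrt{\frac{n\zeta^2}{m\delta}}\le\frac{n'}4.$$

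The average regret is therefore at least $\zeta T/(24\delta)=(T/576)\sqrt{Dm/n}$. Finally, $n\le2T/(l+1)$. ∎

## 6 Discussion and further directions

Over a polynomially wide range of $l$, a learner facing recurring configurations can match, up to logarithms, the worst-case regret of a learner that is given them in advance.

The result is statistical. The sets $\mathcal C$ and $\mathcal U$ are exponentially large, so we report no experiments. The polynomial $\Psi$ has a high degree, which we have not optimized. The algorithm is tuned with $l$, as SW-UCRL is, and also with $D$, $m$ and $d$.

Three questions remain open. The first is whether the term $\Psi' l$ can be removed, which would allow configurations that last for fewer steps than there are states. The second concerns the case without recurrence, where our upper and lower bounds differ by a factor $\sqrt d$. The third is whether the same rates are attainable in polynomial time or without knowing $l$.

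## Appendix I: Proof of Lemma 1

### A. Two bounds on collected reward

Let $\mathcal T$ be a predictably chosen set of steps, all under one configuration $M$, forming at most $Z$ runs of consecutive steps. Let $v(i)$ count the visits to $i$ in $\mathcal T$. For any fixed $b\in[0,4D]$, w.h.p. at all times,

$$\sum_{t\in\mathcal T}r_t+b\,v(i)\le|\mathcal T|\big(\rho^*(M)+F_i(b)\big)+5D^2Z+CD^2\sqrt{|\mathcal T|L}.\tag{7}$$

To see this, apply (1) to the MDP with the bonus, whose $h$ lies in $[0,5D^2]$. Then telescope along each run and use the Azuma–Hoeffding inequality.

**Proposition 1.** *W.h.p., at all times in every round,*

$$\text{deficit}\le\Delta|\mathcal T|+3DZ+\frac{CD}\Delta\Big(L+\sum_{t\in\mathcal T}H_{i_t}(M^{u_t},M_t)^2\Big).$$

*Proof.* Fix $t\in\mathcal T$. Let $\rho$ and $h$, with values in $[0,2D]$, solve (1) for $M^{u_t}$. Let $\bar r',p'$ be the parameters of $M^{u_t}$ at $i_t$, and let $\bar r,p$ be the true ones. Write $H=H_{i_t}(M^{u_t},M_t)$, and put

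$$\alpha=\frac{\Delta}{7D},\qquad f=h+\alpha h^2\in[0,3D],\qquad Y=h(s_{t+1})-p'\cdot h,\qquad e=\rho-\bar r'.$$

By (1), $h(s_{t+1})-h(s_t)=Y+e$. With $w=1+2\alpha h(s_t)\in[1,2]$,

$$f(s_{t+1})-f(s_t)=w(Y+e)+\alpha(Y+e)^2\ge wY+e+\alpha Y^2/2-5\alpha D.$$

Hence

$$\rho-r_t\le f(s_{t+1})-f(s_t)+5\alpha D+X,\qquad X=\bar r'-r_t-wY-\alpha Y^2/2.\tag{8}$$

Here $|X|\le1+3|Y|\le7D$, so $X^2\le2+18Y^2$.

Let $\mathbb E_t$ denote expectation given the past. Since $Y$ has mean zero under $p'$, we have $\mathbb E_tY=(p-p')\cdot Y$. Apply the identity $a'-a=(\sqrt{a'}-\sqrt a)^2+2\sqrt a(\sqrt{a'}-\sqrt a)$ to $a=p+\eta$ and $a'=p'+\eta$. With Cauchy–Schwarz and $4\eta SD^2=2D$, this gives

$$w|\mathbb E_tY|\le4DH^2+4H\sqrt{\mathbb E_tY^2+2D}\le\frac\alpha4(\mathbb E_tY^2+2D)+\frac{17H^2}\alpha.$$

By (3), $|\bar r'-\bar r|\le2H\le\alpha+H^2/\alpha$. For $\theta=\alpha/72$ the terms in $\mathbb E_tY^2$ cancel, and

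$$\mathbb E_tX+\theta\,\mathbb E_tX^2\le2\alpha D+18H^2/\alpha.$$

Since $e^x\le1+x+x^2$ for $x\le1$, the process $\exp\big(\theta\sum_{\mathcal T}(X-2\alpha D-18H^2/\alpha)\big)$ is a supermartingale. By Ville's inequality it stays below $T^{40}$ except with probability $T^{-40}$. Now sum (8), telescope along each stretch, and use $7\alpha D=\Delta$. ∎

### B. Proof of the lemma

Assume Proposition 1. Assume also (7) with $b=b_i(\Delta)$ for every pair and every round, up to the round's first change of configuration. Fix a round in a good window with configuration $M$. Write $b_i=b_i(\Delta)$, and let $u^*$ witness the fit.

**Step 1: $M^{u^*}$ has small diameter and is nearly optimistic.** By (6), $\|u^*(i)-M(i)\|_2^2\le4D\xi\le\eta^2$, so $u^*\in[-\eta,2]^P$. By (2) and (3),

$$H_i(u^*,M)^2\le\frac{\Delta b_i}{C_3D^2SAK},\qquad\|M^{u^*}(i)-M(i)\|_1\le8H_i(u^*,M)\le\frac1{2D}.\tag{9}$$

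Fix a target state. The least expected time to reach it in $M$ lies in $[0,D]$, and decreases in expectation by $1$ per step under a suitable policy. In $M^{u^*}$, the same function decreases by at least $1/2$ per step under that policy. So $M^{u^*}$ has diameter at most $2D$.

Let $\mu$ be an optimal invariant distribution of $M$. Then $\mu(i)b_i\le F_i(b_i)=\Delta$. Averaging the inequalities (1) for $M^{u^*}$ under $\mu$ gives

$$\rho^*(M)-\rho^*(M^{u^*})\le2D\sum_i\mu(i)\|M^{u^*}(i)-M(i)\|_1\le16D\Big(\sum_i\mu(i)H_i(u^*,M)^2\Big)^{1/2}\le\Delta.$$

**Step 2: $u^*$ stays plausible.** It is plausible when the round starts. Suppose it was plausible at the start of all episodes so far. By Step 1, $\rho^*(M^{u_t})\ge\rho^*(M)-2\Delta$ for all $t\in\mathcal T$. Combining (4), (7) and $L\le K$,

$$b_iv(i)\le10K/\Delta+3\Delta|\mathcal T|+5D^2Z+CD^2\sqrt{|\mathcal T|L}\le CD^2K/\Delta.$$

The constant does not depend on $C_3$. So for large $C_3$, (9) gives $\sum_iv(i)H_i(u^*,M)^2\le1$. By (G3) and Minkowski's inequality, $\mathrm{err}(u^*)\le4\beta$. By induction, a plausible table always exists and every bid is at least $\rho^*(M)-22\Delta$.

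**Step 3: there are few episodes.** Suppose episodes $1,\dots,n$ end by rule 3, and denote their tables by $u^1,\dots,u^n$. Let $a_{kk'}$ be the sum of $H_{i_t}(u^{k'},M)^2$ over the steps of episode $k$. Plausibility, rule 3, (G3) and Minkowski's inequality give

$$\sum_{k<k'}a_{kk'}\le9\beta\ \text{ for each }k',\qquad a_{kk}\ge(\sqrt{200}-1)^2\beta-9\beta\ge160\beta.\tag{10}$$

Put $\delta_k=u^k-M$ and $\Sigma_k=T^{-4}I+\sum_{k'>k}\delta_{k'}\delta_{k'}^\top$. Call $k$ *dependent* if $\delta_k^\top\Sigma_k^{-1}\delta_k\le1$. For every other $k$, $\det\Sigma_{k-1}\ge2\det\Sigma_k$. The vectors $\delta_k$ span at most $d+1$ dimensions and satisfy $\|\delta_k\|_2^2\le4P$. As $n\le T$, at most $(d+1)\log_2(1+4PT^5)\le CdL$ indices are not dependent.

If $k$ is dependent, then $\delta_k\delta_k^\top\preceq\Sigma_k$. So in every coordinate $x$,

$$\delta_k(x)^2\le T^{-4}+\sum_{k'>k}\delta_{k'}(x)^2.$$

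For $a=M(x)+\eta$, the function $\psi(z)=z/(a+\sqrt z)$ is increasing and subadditive, and $\psi(z)\le z/\eta$. For $\delta\ge-a$ it satisfies

$$\tfrac14\psi(\delta^2)\le(\sqrt{a+\delta}-\sqrt a)^2\le2\psi(\delta^2).$$

Summing over the steps of episode $k$ and the coordinates of the visited rows gives $a_{kk}\le1+8\sum_{k'>k}a_{kk'}$. Summing this over dependent $k$ and using (10), their number is at most $72n/159\le n/2$. Hence $n\le CdL<N$ for large $C_1$.

**Step 4: the deficit is small.** Before the last step of an episode, $\mathrm{err}(u)\le200\beta$. By (G3), (2) and (3), each episode therefore contributes at most $C\beta$ to the sum in Proposition 1. By (4), the deficit is at most

$$6K/\Delta+CDN\beta/\Delta\le9K/\Delta$$

for large $C_2$.

Steps 2 to 4 exclude all three reasons for withdrawing. ∎

## Appendix II: The probes and the proof of Lemma 4

### A. A tracker without memory

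**Proposition 2.** *There is $\kappa=\mathrm{poly}$ with the following property. For every power of four $n\in[4,T]$ there is an algorithm, the* tracker, *for rewards in $[0,2^{12}D]$. On any $n$ steps with $c$ changes and diameters at most $D$, its regret on every initial part is w.h.p. at most $\kappa(1+c)\sqrt n$.*

*Proof.* Rescale the rewards to $[0,1]$. Run the auction with $\epsilon=n^{-1/2}$, $d=P$, and $U=\mathbb R^P$, which fits every MDP. As the forecast of row $i$, use the average of the acting bidder's observations at $i$ in its current window, or any valid row if there are none.

In a window without a change, Hoeffding's inequality bounds the squared Euclidean error after $v$ observations by $CSL/v$, w.h.p. By (2), condition (G3) then holds with $\beta=\lceil CPL^2/\eta\rceil$. So $\mathrm{Bad}\le Jc$, and Lemma 2 gives the claim. ∎

We enlarge $\kappa$ to a power of two that is at least $2^{11}D$. We also make $\kappa\sqrt n$ exceed the sum of the last two terms of (7) whenever $Z=1$ and $|\mathcal T|\le n$.

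### B. Construction

From now on $K$ and $\xi$ refer to the main auction. Let $\langle x\rangle$ be the least power of two that is at least $x$. Define, in this order,

$$G=10SAL,\quad\sigma^2=C_4PL,\quad\Lambda=C_4L,\quad\gamma=\frac{\xi}{2^{13}G\kappa^2\sigma^2},\quad k=\Big\langle\frac{16\Lambda}{\gamma^2}\Big\rangle,$$

$$x_0=\Big\langle\frac{16\sigma^2}\xi\Big\rangle,\quad x_1=\big\langle\kappa\sqrt{32kG}\big\rangle,\quad\Gamma=16G\kappa^2x_0^2,\quad q=\frac1{64kG\kappa^2x_0}.$$

We require $\Psi\ge\max(x_1\Gamma,1/q)$. A probe at scale $\Delta$ has *resolution* $\omega=\Delta/x_0$ at a coarse level and $\omega=x_1\Delta$ at a fine level. In both cases $1/T\le\omega\le1$. Put

$$n=(4\kappa/\omega)^2,\qquad B=n\omega,\qquad\text{so that }\kappa\sqrt n=B/4.$$

Probes are assembled from three routines.

- **Collect$(i,b)$**, for a power of two $b\le2^{11}D$, lasts exactly $n$ steps. It runs a fresh tracker with bonus $b$ at pair $i$ until $i$ has been visited $B/b$ times. If this happens, the call *succeeds*, and the remaining steps go to a fresh tracker without bonus.
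- **Survey** calls Collect$(i,b)$ for every $i$ and every power of two $b\in[\omega,16D]$. It returns for each $i$ the least successful bonus $\hat b_i$, or the largest one tried if none succeeds.
- **Sample** calls Collect$(i,128\hat b_i^0)$ for every $i$, where $\hat b^0$ is the result of the probe's first Survey. If all calls succeed, it returns the table $\bar M$ whose row $i$ averages the $\nu_i=B/(128\hat b^0_i)$ observations collected by the $i$-th call.

In the rest of this appendix, $\|u\|^2=\sum_i\nu_i\|u(i)\|_2^2$. In this norm, let $R_U$ be the projection onto the orthogonal complement of $U$, and let $\mathrm{clip}$ be the projection onto the unit ball.

**A coarse probe** runs Survey and then Sample. It returns $\ell(U)=\mathbb 1\{\|R_U\bar M\|>2\sigma\}$, or zero if Sample fails.

**A fine probe** runs Survey and then $k$ *blocks* of equal length. Fix a state $s_\circ$. Block $r$ does the following.

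1. Run a fresh tracker with bonus $8D$ on a fixed pair at $s_\circ$, until $s_\circ$ is reached or $n$ steps have passed.
2. Run a new Survey. Set $a_r=1$ if $\hat b_i\le12\hat b_i^0$ for all $i$, and $a_r=0$ otherwise.
3. Run Sample, obtaining $\bar M_r$.
4. Give the unused steps of item 1 to a fresh tracker without bonus.

Put $V_r=a_r\,\mathrm{clip}\big(R_U\bar M_r/(4\sigma)\big)$, or $V_r=0$ if item 1 or item 3 fails. The probe returns

$$\ell(U)=\min\Big\{\frac1k\Big\|\sum_{r=1}^kV_r\Big\|^2,\ \Lambda\Big\}-\frac1k\sum_{r=1}^{k/2}\|V_{2r}-V_{2r-1}\|^2\ \in[-2,\Lambda].\tag{11}$$

The second term estimates the noise by successive differences (von Neumann et al., 1941). A single change affects at most one of these differences.

Count items 1 and 4 together as one call. Then a coarse probe, a Survey and a block each make at most $G$ calls. A coarse probe lasts at most $Gn=\Gamma/\Delta^2\le W_j$ steps. A fine probe lasts at most $2kGn\le1/\Delta^2\le W_j$ steps. In particular, $n\le W_j\le T$.

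### C. Properties of the routines

**Proposition 3.** *Under a fixed configuration, w.h.p., Collect$(i,b)$ succeeds if $b\ge2b_i(\omega)$ and fails if $b<b_i(\omega)/3$.*

*Proof.* Let $b\ge2b_i(\omega)$, so that $F_i(b)\ge2\omega$. Suppose the tracker with bonus runs for all $n$ steps. Proposition 2 gives

$$\sum_tr_t+b\,v(i)\ge n\rho^*+2B-B/4.$$

Inequality (7) without bonus gives $\sum_tr_t\le n\rho^*+B/4$. So $b\,v(i)\ge B$, and the call succeeds.

Conversely, suppose the call succeeds after $n'$ steps. Proposition 2 gives $\sum_tr_t+B\ge n'\rho^*-B/4$. Inequality (7) with bonus $b_i(\omega)$ gives

$$\sum_tr_t+b_i(\omega)B/b\le n'\rho^*+5B/4.$$

Hence $b_i(\omega)\le5b/2$. ∎

Since $8D\ge2b_i(\omega)$, the first half of this proof also shows that, under a fixed configuration, item 1 reaches $s_\circ$ w.h.p. By Proposition 3 and (6), a Survey under a fixed configuration returns w.h.p.

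$$b_i(\omega)/3\le\hat b_i\le4b_i(\omega)\qquad\text{for all }i.\tag{12}$$

To analyse Sample under a fixed configuration $M$, let its $i$-th call read the observations at pair $i$ from a fresh i.i.d. tape. Let $\tilde M(i)$ be the average of the first $\nu_i$ entries of that tape. Then $\tilde M$ is independent of the past given $\nu$, and equals $\bar M$ whenever Sample succeeds. By Hoeffding's inequality,

$$\mathbb E\tilde M=M,\qquad\|\tilde M-M\|\le\sigma\quad\text{w.h.p.}\tag{13}$$

Since $\nu_i\le T$, every true configuration satisfies $\|R_{U^*}M\|\le T^{-2}$.

Finally, suppose $c=0$ and (12) holds for the first Survey. Then $\nu_i\ge B/(512\,b_i(\omega))\ge1/(\omega b_i(\omega))$. For an unfit $U$, Definition 3 and (6) give

$$\|R_UM\|^2\ge\xi\min_i\frac{\Delta\,b_i(\Delta)}{\omega\,b_i(\omega)}\ge\begin{cases}\xi x_0\ge16\sigma^2&\text{at a coarse level,}\\ \xi/x_1^2&\text{at a fine level.}\end{cases}\tag{14}$$

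### D. Proof of Lemma 4

**(a)** A bonus does not decrease $\rho^*$, and a call collects at most $B$ in bonuses. By Proposition 2, the regret of any initial part of a call is w.h.p. at most $2\kappa(1+c)\sqrt n+B\le2B(1+c)$. There are at most $2kG$ calls, and $B\le16\kappa^2x_0/\Delta$. The total is at most $(1+c)/(q\Delta)$.

**(b)** Let $c=0$. By (12) and Proposition 3, Sample succeeds w.h.p. Then (13) gives $\|R_{U^*}\bar M\|\le2\sigma$. Together with (14), it gives $\|R_U\bar M\|\ge3\sigma$ for every unfit $U$.

**(c)** Fix $U$ and condition on the first Survey. The blocks occupy fixed time intervals. Call a block *clean* if it contains no change. At most $c$ blocks are not clean.

*Independent blocks.* In a clean block, $s_\circ$ is reached w.h.p. From that moment, the law of items 2 and 3 depends only on the block's configuration and on $\hat b^0$. If $a_r=1$ and (12) holds for the block's Survey, then $b_i(\omega)\le36\hat b_i^0$ for that configuration. In that case Sample succeeds w.h.p., by Proposition 3.

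We can therefore define *independent* vectors $V'_1,\dots,V'_k$ as follows. On a clean block,

$$V_r'=a_r\,\mathrm{clip}\big(R_U\tilde M_r/(4\sigma)\big),$$

where the tape average $\tilde M_r$ is independent of $a_r$. If $s_\circ$ is not reached, we use an independent simulation of items 2 and 3 started from $s_\circ$. On all other blocks, $V'_r=0$. W.h.p., $V'_r=V_r$ on every clean block.

Let $\ell'$ be (11) evaluated at $V'$. The first term of (11) is $2\sqrt{\Lambda/k}$-Lipschitz in $\sum_rV_r$. So w.h.p.

$$|\ell(U)-\ell'|\le2c\sqrt{\Lambda/k}+4c/k.$$

*The expected loss.* Put $\mu_r=\mathbb EV'_r$ and $\mu=\sum_r\mu_r$. Without the truncation at $\Lambda$, the variances in the two terms of $\ell'$ cancel by independence. Its mean would then be

$$\frac{\|\mu\|^2}k-\frac1k\sum_r\|\mu_{2r}-\mu_{2r-1}\|^2.$$

Two adjacent blocks have equal means unless their union contains a change. So the subtracted term lies in $[0,4c/k]$.

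By McDiarmid's inequality and $\mathbb E\|\sum_rV_r'-\mu\|\le\sqrt k$, w.h.p. $\|\sum_rV'_r-\mu\|\le\frac13\sqrt{k\Lambda}$. If $\|\mu\|\le\frac23\sqrt{k\Lambda}$, the truncation is w.h.p. inactive. Otherwise, w.h.p. $\ell'\ge\Lambda/9-2\ge1$. The choice of $k$ gives $2\sqrt{\Lambda/k}+8/k\le\gamma$. Therefore

$$\min\{1,\|\mu\|^2/k\}-\gamma c-T^{-2}\le\mathbb E\,\ell(U)\le\|\mu\|^2/k+\gamma c+T^{-2}.\tag{15}$$

*The mean of a block.* For a clean block with configuration $M$, put $z=R_UM/(4\sigma)$. By (13), the argument of $\mathrm{clip}$ has mean $z$ and is w.h.p. within $1/4$ of $z$. Its norm never exceeds $T$.

If $\|z\|\le1/2$, clipping is w.h.p. inactive, so the clipped vector has mean within $T^{-2}$ of $z$. If $\|z\|>1/2$, the argument w.h.p. has component at least $\|z\|/2$ along $z$ and norm at most $3\|z\|/2$. The clipped vector then has component at least $1/4$ along $z$.

For $U=U^*$, the first case gives $\|\mu_r\|\le2T^{-2}$ for every $r$. By (15),

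$$\mathbb E\,\ell(U^*)\le\gamma c+2T^{-2}.$$

For an arbitrary $U$, (15) gives $\mathbb E\,\ell(U)\ge-\gamma c-T^{-2}$.

Now let $U$ be unfit, so that $c=0$. W.h.p. the first Survey satisfies (12). In that case all $\mu_r$ are equal, and (12) shows that $a_r=1$ w.h.p. By (14) and $x_1^2\le128kG\kappa^2$,

$$k\|z\|^2\ge\frac{k\xi}{16\sigma^2x_1^2}\ge4\gamma.$$

Thus $\|\mu_r\|\ge\min\{\|z\|,1/4\}-2T^{-2}\ge\sqrt{\gamma/k}$, and so $\|\mu\|^2/k\ge\gamma$. By (15), $\mathbb E\,\ell(U)\ge\gamma-T^{-2}$. Averaging over the first Survey and subtracting the bound for $U^*$ proves (c). ∎

## Appendix III: Proofs of Corollaries 1 and 2

**Corollary 1.** We may assume $m\le l+1$. Let $\epsilon_0=\sqrt{K(l+md+\Psi)/T}$, and let $\epsilon$ be the power of two in $[\epsilon_0,2\epsilon_0)$. Then $1/\epsilon\le\sqrt{T/K}$.

If $\epsilon\le1/\Psi$, Theorem 1 bounds the regret of LM-UCRL by $CL^{3/2}\sqrt{Dd(l+md+\Psi)T}$. This has the claimed form because $d\le P$.

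Otherwise $T\le4\Psi^2K(l+md+\Psi)\le\mathrm{poly}\cdot(l+1)$. The trivial bound $T$ on the regret of any algorithm then suffices. ∎

**Corollary 2.** Take $\Psi''=\max\{\Psi'^2,(SA)^2,2DSA\}$ and $d=m$. Then $md\le l$, and both $\Psi'\sqrt T$ and $\Psi'l$ are at most $\sqrt{lT}$. So Corollary 1 gives the upper bound. Also $T\ge Dm(l+1)$, so Theorem 2 gives the lower bound. ∎
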